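# A Short Proof of the QOOA Guarantee for NFT Profit Maximization on Live-Edge Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *NFT Profit Maximization (NPM)*, a marketplace decides which users of a social network receive free tokens and how many copies go to auction. The paper that introduced NPM states that its algorithm, QOOA, has approximation ratio $\frac{1}{ea(1+c)}$, where $a$ and $c$ depend on the instance. Its analysis uses an auxiliary problem and the continuous greedy theorem for non-monotone submodular functions. We replace both with one elementary lemma. Following that paper's formal definition, we evaluate profit on a fixed live-edge graph. In this model we prove the stronger ratio $\frac{1}{2(1+c)}$, from which the stated ratio follows at once. If profit is instead averaged over a random live-edge graph, we show that the stated ratio is false. In that setting, with exact expectations, we prove the ratio $\frac{1}{b_{\max}(1+c)}$, where $b_{\max}$ is the largest airdrop budget. This ratio is tight when $c=0$.

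## 1 INTRODUCTION

A marketplace can promote a non-fungible token (NFT) through *airdrops*, which are free copies given to a few users. Interest spreads from these users, the highest interested bidders buy the copies on sale, and buyers may breed their tokens to obtain offspring. Teng et al. [7] model this process as NPM and propose the algorithm *Quantity and Offspring-Oriented Airdrops (QOOA)*. Their main theorem [7, Theorem 4.3] gives it the ratio $\frac{1}{ea(1+c)}$.

Although QOOA selects airdrops greedily, its auction revenue is neither monotone nor submodular, since a user who receives an airdrop no longer bids. The analysis in [7] therefore takes three further steps. 1) *Relaxation:* it defines an auxiliary problem with unlimited supply and no breeding, and shows that its objective is submodular. 2) *Continuous optimization:* it applies the $1/e$ guarantee of Feldman, Naor, and Schwartz [1], which rests on the multilinear extension and on rounding. 3) *Transfer:* it compares valuations across quantities and relates the auxiliary solution to QOOA through the parameter $a$.

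We analyze the greedy choices directly. We split the users reached by an optimal solution into disjoint blocks, one per airdrop. Each greedy airdrop can spoil at most one block. The blocks can therefore be ordered so that the $i$-th is still intact in round $i$, and a telescoping sum finishes the argument. Our contributions are the following.

- On every fixed live-edge graph, the convention adopted in [7, Definition 3.4 and footnote 14], we prove the main theorem of [7] with the factor $ea$ improved to $2$ (Theorem 4.2). The proof invokes no outside result.
- The numerical examples and experiments of [7] average profit over random diffusions. The stated ratio cannot be proved for that reading, as we show by a counterexample with eight users. We prove a replacement guarantee that depends on the budget (Proposition 5.1).

## 2 RELATED WORK

**Influence and revenue maximization.** Kempe, Kleinberg, and Tardos [5] describe diffusion as reachability in a live-edge graph. Hartline, Mirrokni, and Sundararajan [4] study free samples, which gain influence but lose their recipients as customers. Teng et al. [6] consider a limited supply. The closest work is [7], from which we take the problem, the algorithm, its pruning bounds, and the idea of bounding offspring value by auction revenue. We know of no other proof of its theorem. Our comparison is with the argument printed in [7], as the technical report holding its details was not available to us.

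**Greedy analysis.** Fisher, Nemhauser, and Wolsey [2] prove that greedy selection attains half the optimum of a monotone submodular function over a matroid. Pairing each greedy round with a piece of the optimum and then telescoping comes from that classical analysis. Their theorem does not apply to auction revenue, and our addition is the block ordering that makes the pairing work here. The counterexample in Section 5 adapts the star on which greedy selection fails for maximum directed cut; see Friedrich et al. [3].

## 3 PROBLEM FORMULATION

We recall the parts of the model of [7] that the analysis needs.

### 3.1 NFT Terminology

Let $V$ be a finite set of users. Each NFT $n_k$ in a project $N$ has a reserve price $p_k>0$, an integer airdrop budget $b_k\ge0$, and a quantity limit $l_k\ge1$. When $q$ copies are on sale, user $u$ values one copy at $v_{u,n_k}(q)$. Let $p_{\min}=\min_k p_k$.

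**Definition 3.1 (Audience).** Fix a directed graph on $V$, called the *live-edge graph*. For $X\subseteq V$, let $Act(X)$ be the set of users reachable from $X$, including $X$ itself. The *audience* of $X$ is
$$D(X)=Act(X)\setminus X.$$

The graph is arbitrary and may differ between NFTs. Until Section 5, all quantities, including those computed by QOOA, refer to this fixed graph.

**Definition 3.2 (Auction).** Suppose that $n_k$ is airdropped to $X$ and $q$ copies are on sale. The bidders are the users $u\in D(X)$ with $v_{u,n_k}(q)\ge p_k$. The $q$ highest bidders, or all of them if there are fewer, each buy one copy and pay their valuation. We write $TP_k(X,q)$ for the total payment and $r_k(X,q)$ for the total valuation of all bidders.

### 3.2 Problem Definition

**Definition 3.3 (NPM).** A solution $(S,Q)$ consists of a set $S_k\subseteq V$ with $|S_k|\le b_k$ and a quantity $q_k\in\{1,\dots,l_k\}$ for each $k$. The goal is to maximize
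$$f(S,Q)=TP(S,Q)+\lambda\, OS(S,Q),\qquad TP(S,Q)=\sum_k TP_k(S_k,q_k).$$
Here $\lambda\ge0$, and $OS(S,Q)$ is the total expected assessment of the offspring bred by the buyers. Each buyer breeds at most $c_{\mathrm{BQ}}$ offspring, each with an assessment in $[0,A_{\max}]$.

No other feature of breeding is used. The parameters in the theorem of [7] are
$$a=\max_k\frac{r_k(\hat S_k,1)}{p_k},\qquad c=\frac{\lambda\, q_{\max}\,c_{\mathrm{BQ}}A_{\max}}{p_{\min}},$$
where $q_{\max}\ge1$ is the largest quantity and $\hat S_k$ is the output of continuous greedy for $r_k(\cdot,1)$. We take $c$ from the statement of that theorem; its proof sketch displays a different expression. The ratio $\frac{1}{ea(1+c)}$ is defined only when $a>0$.

## 4 APPROXIMATION ALGORITHM

### 4.1 Algorithm Overview

QOOA [7, Algorithm 1] first chooses airdrops and a quantity for each NFT by auction revenue alone. It then exchanges airdrops to improve breeding.

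To describe it, fix $k$ and $q$. Put $x_u=v_{u,n_k}(q)$ if this is at least $p_k$, and $x_u=0$ otherwise. For $Y\subseteq V$, let $g(Y)$ be the sum of the $q$ largest values $x_u$ with $u\in Y$, or of all of them if $|Y|<q$. Then $g$ is monotone, and
$$TP_k(X,q)=g(D(X)).$$

### 4.2 Algorithm Description

*4.2.1 Quantity-driven Airdrop Selection (QAS).* For each $k$ and $q\le l_k$, a *greedy run* starts from $X=\emptyset$ and lasts at most $b_k$ rounds. Each round adds a user $u$ maximizing $TP_k(X\cup\{u\},q)$, with ties broken arbitrarily. The run stops early if no user gives a positive gain. For each NFT, QAS keeps its best run. If no run earns anything, we take $S_k=\emptyset$ and $q_k=1$.

There are two pruning rules.

1) A candidate $u$ is discarded if $QSP_k(X\cup\{u\},q)<TP_k(X,q)$. Here $QSP_k(X,q)$ is the sum of the $q$ largest numbers $x_w\min\{1,\sum_{s\in X}oc(s,w)\}$ over $w\in V$, where $oc(s,w)$ is the likelihood that $s$ reaches $w$. On a fixed graph this likelihood is $0$ or $1$, so $QSP_k(X,q)=g(Act(X))$.

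2) A quantity $q$ is skipped if an earlier run for $n_k$ has earned at least $UB_k(q)=g(V)$.

Since $g(D(X))\le g(Act(X))\le g(V)$ for every $X$, the first rule discards only users with negative gain, and the second skips only runs that cannot improve on an earlier one. We may therefore ignore both.

*4.2.2 Offspring Profit Enhancement (OPE).* This phase proposes replacing one recipient of an NFT by another, and accepts only if $f$ increases. It thus preserves feasibility and never lowers $f$. The rule that generates the proposals does not matter here.

### 4.3 Theoretical Analysis

The function $g$ has diminishing returns: for $Y\subseteq Y'$ and any $W$,
$$g(Y'\cup W)-g(Y')\le g(Y\cup W)-g(Y).\tag{1}$$
Indeed, $g(Y)=\int_0^\infty\min\{q,|\{u\in Y:x_u>t\}|\}\,dt$. At each level $t$, the set $W$ adds no more new users to $Y'$ than to $Y$, and $Y'$ has no more room below the cap $q$.

**Lemma 4.1.** *On a fixed live-edge graph, the greedy run for $k$ and $q$ earns at least $\frac12 TP_k(O,q)$ for every $O\subseteq V$ with $|O|\le b_k$.*

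PROOF. Write $b=b_k$. Let $X_i$ be the greedy set after round $i$, where $X_0=\emptyset$ and the set stays constant once the run stops. Put $D_i=D(X_i)$. Choosing a member of the current audience activates nobody new and only shrinks the audience, so the run never does so. Hence $\emptyset=D_0\subseteq D_1\subseteq\dots\subseteq D_b$.

Assign each user of $D(O)$ to one member of $O$ that reaches it. This splits $D(O)$ into $b$ disjoint blocks, some possibly empty. Number them $W_1,\dots,W_b$ in the order in which the run first chooses one of their members, with untouched blocks last. The set $X_{i-1}$ meets at most $i-1$ blocks, and these come first. Thus $W_i\cap X_{i-1}=\emptyset$.

We claim that
$$g(D_{i-1}\cup W_i)\le g(D_i).\tag{2}$$
This is clear if $W_i\subseteq D_{i-1}$. Otherwise $W_i$ has a member outside $Act(X_{i-1})$. The user $o\in O$ to which $W_i$ was assigned reaches that member, so $o\notin Act(X_{i-1})$. Also $o\notin W_i$, because $W_i\subseteq D(O)$. Therefore $D(X_{i-1}\cup\{o\})\supseteq D_{i-1}\cup W_i$. Round $i$ does at least as well as adding $o$, which proves (2).

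Now add $W_1,\dots,W_b$ to $D_b$ one at a time. By (1) and (2), the $i$-th addition raises $g$ by at most
$$g(D_{i-1}\cup W_i)-g(D_{i-1})\le g(D_i)-g(D_{i-1}).$$
These bounds sum to $g(D_b)$. Hence $g(D(O))\le g(D_b\cup D(O))\le2g(D_b)$. □

**Theorem 4.2.** *On a fixed live-edge graph, QOOA is a $\frac{1}{2(1+c)}$-approximation algorithm for NPM. In particular, it achieves the ratio $\frac{1}{ea(1+c)}$ whenever that ratio is defined.*

PROOF. Let $(S^{opt},Q^{opt})$ be optimal, and let $(S^{qas},Q^{qas})$ and $(S^{alg},Q^{alg})$ be the outputs of QAS and QOOA.

In any solution, each buyer pays at least $p_{\min}$ and contributes at most $c_{\mathrm{BQ}}A_{\max}$ to $OS$. Thus $TP\le f\le(1+c)\,TP$. Since QAS keeps the best run for each NFT, Lemma 4.1 with $O=S_k^{opt}$ and $q=q_k^{opt}$, summed over $k$, gives $TP(S^{opt},Q^{opt})\le 2\,TP(S^{qas},Q^{qas})$. As OPE never lowers $f$,
$$f(S^{opt},Q^{opt})\le 2(1+c)\,TP(S^{qas},Q^{qas})\le2(1+c)\,f(S^{alg},Q^{alg}).$$

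Finally, $r_k(\hat S_k,1)$ is a sum of valuations that are each at least $p_k$. So $a>0$ implies $a\ge1$, and then $ea>2$. □

The last step holds for arbitrary sets $\hat S_k$, so no property of continuous greedy is needed.

## 5 THE CASE OF EXPECTED PROFIT

Suppose now that the live-edge graph is drawn at random after the solution is chosen. Replace $TP_k$, $r_k$, $OS$, and $oc$ by their exact expectations, both in NPM and in QOOA. Assume that $b_{\max}=\max_k b_k\ge1$. This section is not needed for Theorem 4.2. It shows why the theorem needs the fixed-graph convention.

**Proposition 5.1.** *For expected profit, QOOA has approximation ratio $\frac{1}{b_{\max}(1+c)}$. Under the independent cascade model with $c=0$, this ratio is tight for every $b_{\max}$, and the ratio $\frac{1}{ea(1+c)}$ can fail.*

PROOF. In every graph, $D(O)\subseteq\bigcup_{o\in O}D(\{o\})$, so $g(D(O))\le\sum_{o\in O}g(D(\{o\}))$. Taking expectations gives
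$$TP_k(O,q)\le b_k\max_u TP_k(\{u\},q)\qquad\text{for }|O|\le b_k.$$
The first pruning rule discards nobody in round one, because $TP_k(\emptyset,q)=0$. So if $b_k\ge1$, a run earns at least $\max_uTP_k(\{u\},q)$. The second rule remains harmless, since $g(V)$ also bounds expected revenue. The inequalities $TP\le f\le(1+c)\,TP$ survive averaging. The displayed chain in the proof of Theorem 4.2 therefore holds with $b_{\max}$ in place of $2$.

For tightness, take one NFT with budget $b$, quantity limit $1$, and reserve price $1$. Let $\lambda=0$, so that $c=0$. Users $y$ and $z$ have valuation $1$, and users $u_1,\dots,u_b$ have valuation $0$. For $0<\varepsilon<\frac12$, each edge $u_i\to y$ is live with probability $\varepsilon$, and the edge $y\to z$ is live with probability $\varepsilon+\varepsilon^2$, all independently. There are no other edges.

A single airdrop to $u_i$, $y$, or $z$ earns $\varepsilon$, $\varepsilon+\varepsilon^2$, or $0$, respectively. QAS chooses $y$ and then stops, since no further airdrop makes $z$ more likely to buy. OPE cannot improve on the best single airdrop. However, airdropping to $u_1,\dots,u_b$ earns $1-(1-\varepsilon)^b$. The ratio attained by QOOA is thus at most
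$$\frac{\varepsilon+\varepsilon^2}{1-(1-\varepsilon)^b},\tag{3}$$
which tends to $1/b$ as $\varepsilon\to0$.

All valuations sum to $2$, so $a\le2$ and $\frac{1}{ea(1+c)}\ge\frac1{2e}>0.18$. For $b=6$ and $\varepsilon=0.01$, expression (3) is below $0.173$. □

The same example applies if $a$ is replaced by $\max\{a,1\}$.

## 6 CONCLUSION

On a fixed live-edge graph, the guarantee for QOOA follows from ordering the blocks of an optimal audience and telescoping the greedy gains. The argument needs neither an auxiliary problem nor continuous optimization, and it improves the factor $ea$ to $2$. For expected profit, QOOA can lose a factor arbitrarily close to its budget even without breeding, so a constant guarantee in that setting would require changing the algorithm.
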